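# STEEPEST DESCENT FOR TAME CONVEX APPROXIMATION SCHEMES: FINITE LENGTH AND SELECTION OF THE LIMIT FOR EVERY MONOTONE PARAMETRIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the equation $\dot u(t)\in-\partial f(u(t),r(t))$ in $\mathbb R^n$. The convex functions $f(\cdot,r)$ form a family definable in an o-minimal structure and have minimizers that stay bounded as $r\to0$. The parametrization $r(t)$ is any locally absolutely continuous function decreasing to $0$.

We prove that every trajectory converges, and that its length is at most a constant times its diameter, with a constant independent of the parametrization. An integral test singles out a closed convex set containing all the limits, and the limits are dense in this set if the Cauchy problem is always solvable. Trajectories that start near a given point with a small value of $r$ all follow the same curve, up to a change of time and a small error. For a fixed parametrization, as the initial time tends to infinity, their limits approach the point where this curve first enters that convex set.

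For the exponential penalty of a linear program with a nonempty bounded optimal set, we compute the convex set, which depends on the parametrization only through $\limsup r(t)\ln t$, and the curve issued from each feasible point.

## 1. INTRODUCTION

Suppose that a convex problem

$$(P)\qquad \min\{f(x):x\in\mathbb R^n\}$$

is approximated by penalty, barrier or smoothing problems

$$(P_r)\qquad \min\{f(x,r):x\in\mathbb R^n\},$$

and that, instead of solving these one after another, we lower $r$ while descending:

$$(EV)\qquad \dot u(t)\in-\partial f(u(t),r(t)).$$

A *parametrization* will be a locally absolutely continuous, nonincreasing function $r:[0,\infty)\to(0,\infty)$ tending to $0$. When the optimal set $S(P)$ is not a singleton, one wants to know whether $u(t)$ converges, and to which solution.

Attouch and Cominetti [2] showed, under strong convexity assumptions, that a slow decay of $r(t)$ drives $u(t)$ to the limit $x^*$ of the minimizers of $(P_r)$. Cominetti and Alemany [11] obtained convergence under a fast decay condition, to a solution that may differ from $x^*$ (see also [18]). They pointed out that the two conditions can leave a gap, and asked in [11, §5] whether $u(t)$ converges for every parametrization. They also proved that the limit approaches $x^*$ as the decay becomes slow.

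Convergence without a condition on the rate has since been established for particular schemes: the exponential penalty in linear programming ([4], and [1] for the proximal version), a class of penalty methods in convex programming [12], and Tikhonov regularization [13]. For $f+rg$ with $g$ not strongly convex, the convergence theorems in [3, 9] use conditions linking $r(t)$ to the data. Arguments based on the Łojasiewicz inequality treat the non-autonomous term as a perturbation, which has to decay fast enough [10].

Without further assumptions, the question of [11] has a negative answer (§3.1). We answer it positively, and describe the selected solution, for all *tame* schemes, that is, those definable in an o-minimal structure, whose minimizers stay bounded. Tameness holds for the usual penalties, barriers and smoothings of linear, semidefinite and convex semialgebraic programs. The parametrization need not be tame, and no strong convexity is required. There are three main results.

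*Finite length* (§3). There is a constant $C$, depending only on the scheme, such that every arc of every trajectory satisfies

$$\text{length}\le C\cdot\text{diameter}.$$

Consequently all trajectories converge. The same holds for proximal and forward–backward iterations. Convexity cannot be dropped, even for rational functions (§3.2).

*An integral test* (§4). All limits belong to the closed convex set $\Sigma[r]$ of points $y$ such that

$$\int^\infty\Big[\min_{|z-y|\le\epsilon}f(z,r(t))-\min_z f(z,r(t))\Big]dt<\infty\quad\text{for every }\epsilon>0.$$

If the Cauchy problem is always solvable, the limits are dense in $\Sigma[r]$. This yields a necessary and sufficient condition for the selection of $x^*$.

*One curve for all parametrizations* (§§5–6). From each point $\xi$ in the limit of the domains there issues a rectifiable arc $\Gamma_\xi$ that depends only on the scheme. A trajectory starting near $\xi$ follows $\Gamma_\xi$, with an error that tends to $0$ with the initial distance and the initial value of $r$, uniformly in the parametrization. In this asymptotic sense the parametrization only decides where the trajectory stops, so the solutions attainable from $\xi$ lie on a single arc, whatever the dimension of $S(P)$. For a fixed parametrization and an initial time tending to infinity, the stopping point tends to the first point of $\Gamma_\xi$ in $\Sigma[r]$.

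In §7 we compute these objects for the exponential penalty, which is the example of a gap mentioned in [11].

The proofs rest on the length bound for self-contracted curves [15, 22]. Trajectories of $(EV)$ need not be self-contracted, but we show that they become so after one coordinate is added. Our results are finite dimensional and concern tame schemes and monotone parametrizations, so they do not contain the results quoted above in their full generality.

## 2. BASIC ASSUMPTIONS

The functions $f(\cdot,r)$, $r>0$, are closed, proper and convex on $\mathbb R^n$, and $f_*(r):=\inf_x f(x,r)$. A *trajectory* is a locally absolutely continuous function $u:[t_0,\infty)\to\mathbb R^n$, $t_0\ge0$, that satisfies $(EV)$ almost everywhere.

We fix an o-minimal expansion of the real field, and *definable* refers to it. The reader may think of semialgebraic objects, or of the larger structure that also contains $\exp$ and $\ln$. We use the following standard facts [17].

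(O1) Sets and functions described by first-order formulas in definable objects are definable, and they are Borel. A definable family of nonempty sets has a definable selection.

(O2) For a definable family of real functions of one variable there is an integer $N$ such that each domain consists of at most $N$ points and $N$ open intervals, on each of which the function is $C^1$ and monotone. In particular, the finite members of a definable family of subsets of $\mathbb R$ have bounded cardinality, and a definable function has a limit in $[-\infty,\infty]$ at $0^+$. A bounded definable path is $C^1$ on $(0,\rho]$ for small $\rho$, and its length there tends to $0$ with $\rho$.

(O3) A definable function on a subset of $\mathbb R^k$ is $C^1$ near every point outside a definable set of dimension less than $k$. A definable set having a $j$-dimensional set of $i$-dimensional fibres has dimension at least $i+j$.

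Our two assumptions are:

$$(T)\qquad \{(x,r,\lambda):r>0,\ f(x,r)\le\lambda\}\text{ is definable;}$$

$$(M)\qquad\text{some fixed ball contains a minimizer of }f(\cdot,r)\text{ for all small }r.$$

By (O1) and (O2) we may then fix $r_0>0$ and a definable $C^1$ path of minimizers $x(r)$, $0<r\le r_0$, of length at most $1$. Its limit at $0$ is denoted by $x^*$.

As in [11], the existence of trajectories is not our subject. The statements asserting that certain limits do occur will require

$$(CP)\qquad\begin{cases}\text{for every parametrization, every }t_0\ge0\text{ and every }\xi\in\operatorname{dom}f(\cdot,r(t_0))\\ \text{there is a trajectory with }u(t_0)=\xi.\end{cases}$$

For $\epsilon>0$ we put

$$\delta_\epsilon(y,r):=\min_{|z-y|\le\epsilon}f(z,r)-f_*(r)\in[0,\infty],\qquad S:=\Big\{y:\lim_{r\to0}\delta_\epsilon(y,r)=0\ \text{ for all }\epsilon>0\Big\}.$$

The set $S$ provides the link with $(P)$. Suppose, as in [11, §4], that $f_*(r)\to\min f$ and that $f(y)\le\liminf f(z_k,r_k)$ whenever $z_k\to y$ and $r_k\to0$. Then $S\subset S(P)$, directly from the definition. If moreover $f(\cdot,r)$ epi-converges to $f$, then $S=S(P)$.

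If $z(r)\in\operatorname{dom}f(\cdot,r)$ is a $C^1$ path, and we write $z=z(r(t))$, the subgradient inequality gives

$$(1)\qquad \tfrac12\tfrac{d}{dt}|u-z|^2\le f(z,r(t))-f(u,r(t))+|u-z|\,|\dot z|\quad\text{a.e.}$$

The following consequence is essentially contained in the proof of [11, Theorem 4.1].

**Lemma 2.1.** *Assume $(T)$ and $(M)$. Let $r(\cdot)$ be a parametrization or a constant, and let $u$ be a trajectory with $r(t_0)\le r_0$. Then*

$$|u(t)-x^*|\le|u(t_0)-x^*|+3\quad(t\ge t_0),\qquad\int_{t_0}^\infty[f(u(t),r(t))-f_*(r(t))]\,dt<\infty.$$

*Proof.* By (1) with $z=x(r(t))$, the distance $|u-z|$ increases by at most the length of the optimal path. Since $|z-x^*|\le1$, the first assertion follows. Integrating (1) then gives the second. □

## 3. ARBITRARY PARAMETRIZATION AND FINITE LENGTH

Let $I$ be a compact interval or a finite set of consecutive integers. The *length* $\ell(u)$ of a map $u:I\to\mathbb R^n$ is its total variation, and $\ell(t,t')$ denotes the length between $t$ and $t'$. The map is *self-contracted* if $|u(t_2)-u(t_3)|\le|u(t_1)-u(t_3)|$ whenever $t_1\le t_2\le t_3$. By [15], which extends [22], there is a constant $\kappa_n$ such that

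$$(2)\qquad \ell(u)\le\kappa_n\operatorname{diam}u(I)$$

for every self-contracted map, continuous or not. We write $\kappa:=\kappa_{n+1}$, and begin with a version of (2) that allows errors.

**Lemma 3.1.** *Let $u:I\to\mathbb R^n$ have finite length, and let $E:I\to[0,\bar E]$ be nondecreasing. Suppose that for all $t_1\le t_2\le t_3$,*

$$(3)\qquad |u(t_2)-u(t_3)|^2\le|u(t_1)-u(t_3)|^2+2\,\ell(t_1,t_2)\,[E(t_3)-E(t_1)].$$

*Then $\ell(u)\le2\kappa\operatorname{diam}u(I)+8\kappa^2\bar E$.*

*Proof.* Set $w(t):=4\kappa E(t)+\ell(\min I,t)/(2\kappa)$ and $w_i:=w(t_i)$. Both terms of $w$ are nondecreasing, so

$$(w_3-w_1)^2-(w_3-w_2)^2\ge(w_2-w_1)(w_3-w_1)\ge2\,\ell(t_1,t_2)\,[E(t_3)-E(t_1)].$$

Together with (3), this says that $(u,w)$ is self-contracted in $\mathbb R^{n+1}$. By (2),

$$\ell(u)\le\kappa\Big[\operatorname{diam}u(I)+4\kappa\bar E+\frac{\ell(u)}{2\kappa}\Big],$$

and the last term is absorbed by the left side. □

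The error $E$ will measure the motion of the sublevel sets, regardless of the values that the functions take on them. Fix a closed ball $B$. A *chain* is a family $\mathcal L$ of nonempty compact convex subsets of $B$ that is totally ordered by inclusion and contains $B$. Let $h_L$ be the support function of $L$, and recall that

$$(4)\qquad d(x,L)=\max_{|\nu|\le1}\,[\langle\nu,x\rangle-h_L(\nu)].$$

To a chain we attach the function

$$\Phi_{\mathcal L}(x,\nu):=\inf_{L\in\mathcal L}\,[2d(x,L)+h_L(\nu)],\qquad x\in\mathbb R^n,\ |\nu|\le1.$$

It is $2$-Lipschitz in $x$, and (4) gives

$$(5)\qquad\Phi_{\mathcal L}(x,\nu)\ge\langle\nu,x\rangle.$$

Let $\mathcal L_r$ be the chain of nonempty sets $B\cap\{f(\cdot,r)\le\lambda\}$ with $\lambda\in\mathbb R\cup\{+\infty\}$, and let $\Phi_r:=\Phi_{\mathcal L_r}$. The norm $\|\cdot\|$ is the supremum over $x\in B$ and $|\nu|\le1$. Variations of $r\mapsto\Phi_r$ are taken in this norm.

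The next estimate requires neither $(T)$ nor $(M)$.

**Proposition 3.2.** *Let $u:I\to B$ be an absolutely continuous solution of $(EV)$ on a compact interval, for some function $r:I\to(0,\infty)$. Let $E(t)$ be the variation of $\tau\mapsto\Phi_{r(\tau)}$ up to time $t$, and suppose that $\bar E:=E(\max I)$ is finite. Then:*

(a) *for each $|\nu|\le1$, the function $t\mapsto\Phi_{r(t)}(u(t),\nu)-E(t)$ is nonincreasing;*

(b) *for almost every $t$ with $\dot u(t)\ne0$, the vector $\nu(t):=-\dot u(t)/|\dot u(t)|$ satisfies $\Phi_{r(t)}(u(t),\nu(t))=\langle\nu(t),u(t)\rangle$;*

(c) $\ell(u)\le2\kappa\operatorname{diam}u(I)+8\kappa^2\bar E$.

*Proof.* Take a time $t$ at which $(EV)$ holds, and let $K:=B\cap\{f(\cdot,r(t))\le f(u(t),r(t))\}$. Then $u(t)\in K$, and

$$\langle-\dot u(t),y-u(t)\rangle\le0\quad\text{for all }y\in K.$$

Using $L=K$ in the definition of $\Phi_{r(t)}$, together with (5), proves (b).

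The displayed inequality also gives $|u(t)-y|\le|u(t)-h\dot u(t)-y|$ for $y\in K$ and $h>0$. Each $L\in\mathcal L_{r(t)}$ either contains $u(t)$ or is contained in $K$. In both cases $d(u(t),L)\le d(u(t)-h\dot u(t),L)$. Therefore

$$(6)\qquad\Phi_{r(t)}(u(t),\nu)\le\Phi_{r(t)}(u(t-h),\nu)+o(h)\quad\text{as }h\downarrow0.$$

Let $\psi$ be the function in (a). For arbitrary $t'<t$, the definition of $E$ gives

$$\psi(t)-\psi(t')\le\Phi_{r(t)}(u(t),\nu)-\Phi_{r(t)}(u(t'),\nu)\le2\ell(t',t).$$

Thus $\psi(t)-2\ell(\min I,t)$ is nonincreasing, and by (6) its derivative is at most $-2|\dot u(t)|$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative. Hence $\psi$ is nonincreasing, which is (a).

For almost every $t$ with $\dot u(t)\ne0$ and every $t_3\ge t$, we obtain from (5), (a) and (b)

$$\langle\nu(t),u(t_3)\rangle\le\Phi_{r(t_3)}(u(t_3),\nu(t))\le\langle\nu(t),u(t)\rangle+E(t_3)-E(t).$$

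It follows that $\frac{d}{dt}|u(t)-u(t_3)|^2\le2|\dot u(t)|\,[E(t_3)-E(t)]$ for almost every $t\le t_3$. Integration yields (3), and Lemma 3.1 gives (c). □

Tameness serves to bound $\bar E$. The following lemma is a variant of the talweg argument of [16, 20].

**Lemma 3.3.** *Let $Q\subset\mathbb R^N$ be a definable compact convex set with nonempty interior. Let $F_q:Q\times(0,\infty)\to[-1,1]$ be a definable family of functions such that each $F_q(\cdot,r)$ is $3$-Lipschitz. Then the variation of $r\mapsto F_q(\cdot,r)$ on $(0,\infty)$, in the uniform norm, is bounded independently of $q$.*

*Proof.* We omit $q$ from the notation. All constructions below are definable in $q$.

Let $U$ be the set of interior points of $Q\times(0,\infty)$ near which $F$ is $C^1$. Its complement has dimension at most $N$. Call $r$ *exceptional* if $U_r:=\{z:(z,r)\in U\}$ is not dense in $Q$. By (O3) there are finitely many exceptional values, and by (O2) their number is bounded independently of $q$. If $r$ is not exceptional, then $F(z,\cdot)$ is continuous at $r$ for a dense set of $z$, hence for every $z$ by the Lipschitz property.

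For non-exceptional $r$ let $\phi(r):=\sup\{|\partial_rF(z,r)|:z\in U_r\}\in[0,\infty]$. Given $\Lambda>0$, choose $z(r)\in U_r$, definably in $(r,\Lambda,q)$, so that

$$|\partial_rF(z(r),r)|\ge\tfrac12\min\{\phi(r),\Lambda\}.$$

With $g(r):=F(z(r),r)$, the chain rule gives, outside a finite set,

$$\tfrac12\min\{\phi(r),\Lambda\}\le|g'(r)|+3|z'(r)|.$$

The function $g$ and the coordinates of $z$ are uniformly bounded. By (O2), the integral of the right side is therefore bounded independently of $\Lambda$ and $q$. Letting $\Lambda\to\infty$ bounds $\int_0^\infty\phi$ independently of $q$.

By (O3), for $z$ in a dense subset of $Q$ there are only finitely many $r$ with $(z,r)\notin U$. If $[r,r']$ contains no exceptional value, we get $|F(z,r')-F(z,r)|\le\int_r^{r'}\phi$ for these $z$, and then for all $z$. Finally, each exceptional value adds at most $4$ to the variation. □

**Theorem 3.4.** *Assume $(T)$. There is a constant $C$ such that, for every compact interval $I$, every monotone function $r:I\to(0,\infty)$ and every absolutely continuous solution $u$ of $(EV)$ on $I$,*

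$$\int_I|\dot u(t)|\,dt\le C\operatorname{diam}u(I).$$

*If the scheme depends definably on additional data, $C$ can be taken independent of these data.*

*Proof.* We may assume that $\Delta:=\operatorname{diam}u(I)>0$. Let $B$ be the ball of radius $\Delta$ centered at a point $p\in u(I)$. On $Q:=\{(x,\nu):|x|\le1,\ |\nu|\le1\}$ consider

$$F(x,\nu,r):=\Delta^{-1}\,[\Phi_r(p+\Delta x,\nu)-\langle\nu,p\rangle].$$

This is the function attached to the chain $\Delta^{-1}(\mathcal L_r-p)$ in the unit ball. It takes values in $[-1,1]$ and is $3$-Lipschitz in $(x,\nu)$. It depends definably on $p$, $\Delta$ and the additional data.

By Lemma 3.3, the variation of $r\mapsto\Phi_r$ is at most $C'\Delta$, with $C'$ independent of all these quantities. Composition with a monotone function does not increase variation. Proposition 3.2(c) gives the result with $C=2\kappa+8\kappa^2C'$. □

For instance, for the logarithmic barrier or the exponential penalty of a linear program, $C$ depends only on the numbers of variables and constraints. Combining Theorem 3.4 with Lemma 2.1, we obtain the answer to the question of [11] for tame schemes.

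**Corollary 3.5.** *Assume $(T)$ and $(M)$. For every parametrization, every trajectory has finite length. In particular, $u_\infty:=\lim_{t\to\infty}u(t)$ exists.*

The argument also applies in discrete time. For a fixed function, the following result is due to [15] for proximal steps, and is found in [6] for forward–backward steps.

**Proposition 3.6.** *Assume $(T)$. Let $(r_k)$ be a monotone sequence of positive numbers, and suppose that for all $k\ge1$,*

$$(7)\qquad|x_k-y|\le|x_{k-1}-y|\quad\text{whenever }f(y,r_k)\le f(x_k,r_k).$$

*Then $\sum_{k=1}^N|x_k-x_{k-1}|\le C\operatorname{diam}\{x_0,\dots,x_N\}$. If $(M)$ holds and $r_k\downarrow0$, the sequence has finite length and converges.*

*Proof.* Choose $B$ as in the preceding proof. Put $E_0=E_1=0$ and $E_k=E_{k-1}+\|\Phi_{r_k}-\Phi_{r_{k-1}}\|$ for $k\ge2$. By (7), $d(x_k,L)\le d(x_{k-1},L)$ for every $L\in\mathcal L_{r_k}$. Hence $\Phi_{r_k}(x_k,\nu)-E_k$ is nonincreasing for $k\ge1$.

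Let $K_k:=B\cap\{f(\cdot,r_k)\le f(x_k,r_k)\}$. For $j\ge k$ we get $\langle\nu,x_j\rangle\le h_{K_k}(\nu)+E_j-E_k$, so that $d(x_j,K_k)\le E_j-E_k$ by (4). The affine function $y\mapsto|x_k-y|^2-|x_{k-1}-y|^2$ is nonpositive on $K_k$, whence

$$|x_k-x_j|^2\le|x_{k-1}-x_j|^2+2|x_k-x_{k-1}|\,(E_j-E_k).$$

Summing over $k$ gives (3), and we conclude as before. Under $(M)$, inequality (7) with $y=x(r_k)$ shows that the sequence is bounded. □

Condition (7) holds for proximal steps of any size. It also holds for gradient and forward–backward steps whose size is at most the inverse Lipschitz constant of the gradient of the smooth part [5, Lemma 2.3].

Two elementary examples show that tameness and convexity are both needed.

**3.1. Example: a convex scheme that is not tame.** In $\mathbb R^2$ let $e=(\cos\ln r,\sin\ln r)$ and $e^\perp=(-\sin\ln r,\cos\ln r)$, and set

$$f(x,r)=\tfrac12r^{3/2}|x|^2+\tfrac12r^{1/2}\langle x,r^{1/2}e+e^\perp\rangle^2.$$

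These functions are strongly convex, have the constant optimal path $x(r)=0$, and converge locally uniformly to $0$. We have $\nabla f(e,r)=2r^{3/2}e+re^\perp$. For $r(t)=1/(1+t)$ it follows that $u=\exp(4\sqrt r)\,e$ solves $(EV)$. This trajectory accumulates on the whole unit circle.

**3.2. Example: a tame scheme that is not convex.** Let $a=rx_1$ and $b=x_2-2rx_1$, and set

$$f(x,r)=\frac{4r|x|^2}{(1+|x|^2)^2}\cdot\frac{ab}{a^2+b^2},\qquad f(0,r)=0.$$

The unit circle is invariant under the gradient flow. The critical points on it are two global minimizers, of slope $x_2/x_1=r$, and two maximizers, of slope $3r$.

Start on the circle at a noncritical point, and let $r_k=5^{-k}$. Hold $r=r_k$, for at least one unit of time, until the slope of $u$ lies in $(0.9r_k,1.1r_k)$. Then lower $r$ to $r_{k+1}$ so quickly that the slope stays in $(0.8r_k,1.2r_k)$. The slope now exceeds $3r_{k+1}$, so $u$ has passed the nearby maximizer and descends to the opposite minimizer. Repeating this produces a parametrization for which $u(t)$ accumulates at both $(1,0)$ and $(-1,0)$.

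## 4. SLOW AND FAST DECAY: AN INTEGRAL TEST

For a parametrization $r(\cdot)$ we define

$$\Sigma[r]:=\Big\{y:\int^\infty\delta_\epsilon(y,r(t))\,dt<\infty\ \text{ for all }\epsilon>0\Big\},$$

where $\int^\infty<\infty$ means that the integral over some half-line is finite. By (O2), $\Sigma[r]\subset S$. Both sets are convex, because $\delta_\epsilon(\cdot,r)$ is convex. Both are closed, because $\delta_{2\epsilon}(y,r)\le\delta_\epsilon(y',r)$ when $|y-y'|\le\epsilon$. Both contain $x^*$.

**Lemma 4.1.** *Assume $(T)$ and $(M)$. For every $y\in S$ and $\epsilon>0$ there is $\rho>0$ with the following property. If a parametrization, a trajectory and a time $t_1$ satisfy*

$$r(t_1)\le\rho,\qquad\int_{t_1}^\infty\delta_\epsilon(y,r(t))\,dt\le\epsilon^2/4,\qquad|u(t_1)-y|\le\epsilon,$$

*then $|u(t)-y|\le4\epsilon$ for all $t\ge t_1$.*

*Proof.* Let $z(r)$ be a definable path of minimizers of $f(\cdot,r)$ over the closed ball $\bar B(y,\epsilon)$. Choose $\rho$ so that on $(0,\rho]$ the gap $\delta_\epsilon(y,\cdot)$ is finite and $z$ is $C^1$, with length at most $\epsilon/4$.

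By (1), the function $w:=(|u-z|^2+\epsilon^2)^{1/2}$ satisfies $\dot w\le\delta_\epsilon(y,r(t))/\epsilon+|\dot z|$. Hence $w(t)\le\sqrt5\,\epsilon+\epsilon/2<3\epsilon$ for $t\ge t_1$, and the claim follows from $|z-y|\le\epsilon$. □

**Theorem 4.2.** *Assume $(T)$ and $(M)$, and let $r(\cdot)$ be a parametrization.*

(a) *The limit of every trajectory belongs to $\Sigma[r]$.*

(b) *Under $(CP)$, the limits of the trajectories, taken over all initial times and points, are dense in $\Sigma[r]$.*

(c) *Under $(CP)$, all trajectories converge to $x^*$ if and only if*

$$(8)\qquad\int^\infty\beta_\epsilon(r(t))\,dt=\infty\ \text{ for all }\epsilon>0,\qquad\text{where }\ \beta_\epsilon(r):=\min_{|z-x^*|=\epsilon}f(z,r)-f_*(r).$$

*Proof.* (a) For large $t$ we have $\delta_\epsilon(u_\infty,r(t))\le f(u(t),r(t))-f_*(r(t))$, and the right side is integrable by Lemma 2.1.

(b) Let $y\in\Sigma[r]$ and $\epsilon>0$. For large $t_1$, the first two conditions of Lemma 4.1 hold and $\bar B(y,\epsilon)$ meets $\operatorname{dom}f(\cdot,r(t_1))$. A trajectory starting in this intersection at time $t_1$ satisfies $|u_\infty-y|\le4\epsilon$.

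(c) By (a) and (b), it suffices to show that (8) is equivalent to $\Sigma[r]=\{x^*\}$. Suppose the integral in (8) is finite for some $\epsilon$. A definable path of minimizers of $f(\cdot,r)$ on the sphere $|z-x^*|=\epsilon$ has a limit $y$. Then $y\in\Sigma[r]$ and $y\ne x^*$.

Conversely, let $y\in\Sigma[r]\setminus\{x^*\}$ and $\epsilon=|y-x^*|/3$. For small $r$, every segment from $x(r)$ to $\bar B(y,\epsilon)$ crosses that sphere. By convexity $\beta_\epsilon(r)\le\delta_\epsilon(y,r)$, so (8) fails. □

*Remark 4.1.* If $f(\cdot,r)$ has strong convexity constant $\beta(r)$, then $\beta_\epsilon(r)\ge\beta(r)\epsilon^2/8$ for small $r$. The slow decay condition $\int^\infty\beta(r(t))\,dt=\infty$ of [2, 11] therefore implies (8).

*Remark 4.2.* The sets $\Sigma[r]$ are totally ordered by inclusion. Suppose that $y\in\Sigma[r]\setminus\Sigma[r']$ and $y'\in\Sigma[r']\setminus\Sigma[r]$. For small $\epsilon$, neither of the definable functions $\delta_\epsilon(y,\cdot)$ and $\delta_\epsilon(y',\cdot)$ could then dominate the other near $0$, contrary to (O2).

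## 5. THE LIMIT CURVE

In this section $(T)$ and $(M)$ are in force. Fix $R>0$ and let $B:=\bar B(x^*,R+4)$. A trajectory is called *admissible* if it corresponds to a parametrization or to a constant $r(\cdot)$, and if $r(t_0)\le r_0$ and $|u(t_0)-x^*|\le R$. By Lemma 2.1, it stays in $\bar B(x^*,R+3)$.

Let $V(\rho)$ be the variation of $r\mapsto\Phi_r$ on $(0,\rho]$. It is finite by the proof of Theorem 3.4, so $V(\rho)\to0$ as $\rho\to0$.

Let $\mathcal C$ be the space of nonempty compact convex subsets of $B$, with the Hausdorff distance $d_H$. It is compact, and chains are subsets of it.

**Lemma 5.1.** *As $r\to0$, the chains $\mathcal L_r$ converge, in the Hausdorff distance between subsets of $\mathcal C$, to a compact chain $\mathcal L_0$. The sets $M_r:=B\cap\operatorname{argmin}f(\cdot,r)$ converge to the smallest member $M_0$ of $\mathcal L_0$. The function $\Phi_0:=\Phi_{\mathcal L_0}$ satisfies $\|\Phi_r-\Phi_0\|\le V(r)$.*

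*Proof.* Consider the $1$-Lipschitz functions $K\mapsto\inf_{L\in\mathcal L_r}d_H(K,L)$ on $\mathcal C$. When $K$ is a polytope, the value is definable in $r$ and therefore converges as $r\to0$. Polytopes are dense in $\mathcal C$, so these functions converge uniformly. This amounts to the Hausdorff convergence of $\mathcal L_r$ to a compact set $\mathcal L_0$.

Inclusions pass to the limit. Thus $\mathcal L_0$ is a chain, and every cluster point of $M_r$ is its smallest member. Finally, $2d(x,L)+h_L(\nu)$ is $3$-Lipschitz in $L$. Hence $\|\Phi_r-\Phi_0\|\to0$, which gives the last assertion. □

We call $v:[0,\bar s]\to B$ a *sweeping curve* if

(S1) $v$ is self-contracted and parametrized by arc length;

(S2) whenever $L\in\mathcal L_0$ and $v(s)\notin L$, the function $|v(\cdot)-y|$ is nonincreasing on $[0,s]$ for every $y\in L$;

(S3) $v(s)\in M_0$ if and only if $s=\bar s$.

This is a parameter-free form of Moreau's sweeping process [23] for nested sets, close to the generalized descent curves of [21]. By (S1), $v$ is injective. By (S2), it never leaves a set $L\in\mathcal L_0$ after entering it. Hence there is a number $\sigma(L)$ such that $v(s)\in L$ exactly when $s\ge\sigma(L)$.

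The next estimate has the form of Moreau's stability inequality. Its proof has to construct a time change, because the level of a trajectory of $(EV)$ in the chain need not be monotone.

**Proposition 5.2.** *Let $u$ be an admissible trajectory and $v$ a sweeping curve, and put $\epsilon:=V(r(t_0))$. There is a nondecreasing function $\theta:[t_0,\infty)\to[0,\bar s]$ such that*

$$|u(t)-v(\theta(t))|^2\le|u(t_0)-v(0)|^2+2\epsilon\,\ell(u)+8\epsilon\,\bar s\quad\text{for all }t\ge t_0.$$

*Proof.* We first establish two properties of $u$ relative to $\mathcal L_0$. For $t\le t'$ and $|\nu|\le1$, inequality (5), Proposition 3.2(a) and Lemma 5.1 give

$$\langle\nu,u(t')\rangle\le\Phi_{r(t)}(u(t),\nu)+\epsilon\le\Phi_0(u(t),\nu)+2\epsilon.$$

By (4), it follows that

$$(9)\qquad d(u(t'),L)\le2d(u(t),L)+2\epsilon\quad\text{for all }L\in\mathcal L_0.$$

Next, by Proposition 3.2(b) and the compactness of $\mathcal L_0$, for almost every $\tau$ with $\dot u(\tau)\neq0$ there is $L_\tau\in\mathcal L_0$ such that

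$$2d(u(\tau),L_\tau)+h_{L_\tau}(\nu(\tau))\le\langle\nu(\tau),u(\tau)\rangle+\epsilon.$$

Using (4) again, we deduce

$$(10)\qquad d(u(\tau),L_\tau)\le\epsilon,\qquad\langle\dot u(\tau),u(\tau)-y\rangle\le\epsilon|\dot u(\tau)|\quad\text{for all }y\in L_\tau.$$

Say that $L\in\mathcal L_0$ is *reached by time $t$* if $d(u(\tau),L)\le\epsilon$ for some $\tau\le t$. The set $B$ always is. Define the nondecreasing function

$$\theta(t):=\sup\{\sigma(L):L\text{ is reached by time }t\}.$$

Fix $t\le t'$ and write $a=u(t)$, $a'=u(t')$, $p=v(\theta(t))$ and $p'=v(\theta(t'))$. For $\tau\le t'$ the set $L_\tau$ is reached by time $t'$, so it contains $p'$. Integrating (10) gives

$$(11)\qquad|a'-p'|^2\le|a-p'|^2+2\epsilon\,\ell(t,t').$$

Now let $s\le s'<\theta(t')$. Some set $L$ reached by time $t'$ does not contain $v(s')$, and $d(a',L)\le4\epsilon$ by (9). By (S2), the affine function $y\mapsto|y-v(s')|^2-|y-v(s)|^2$ is nonpositive on $L$. Its Lipschitz constant is at most $2(s'-s)$. Evaluating it at $a'$ and letting $s'\uparrow\theta(t')$, we find

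$$(12)\qquad|a'-p'|^2\le|a'-v(s)|^2+8\epsilon\,(\theta(t')-s)\quad\text{for all }s\le\theta(t').$$

Add (11) to (12) with $s=\theta(t)$, and use the identity

$$|a-p'|^2+|a'-p|^2=|a-p|^2+|a'-p'|^2+2\langle a'-a,p'-p\rangle.$$

The result is

$$|a'-p'|^2\le|a-p|^2+2\epsilon\,\ell(t,t')+\big(8\epsilon+2|a'-a|\big)\big(\theta(t')-\theta(t)\big).$$

We sum this inequality over a partition of $[t_0,t]$ and let the mesh tend to $0$. Since $u$ is uniformly continuous on this interval and $\theta\le\bar s$, the contribution of the terms $2|a'-a|$ vanishes in the limit. It remains to bound $|u(t_0)-v(\theta(t_0))|^2$, which is done by (12) with $t'=t_0$ and $s=0$. □

Let $D:=\{\xi:d(\xi,\operatorname{dom}f(\cdot,r))\to0\text{ as }r\to0\}$. A trajectory with $r(\cdot)\equiv\rho$ is called *frozen*. We recall from [8] that a frozen trajectory $w$ exists from every point of $\operatorname{dom}f(\cdot,\rho)$, that $f(w(t),\rho)$ is nonincreasing, and that $w$ converges to a minimizer when one exists. By the subgradient inequality,

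$$(13)\qquad|w(\cdot)-y|\text{ is nonincreasing up to time }t\text{ whenever }f(y,\rho)\le f(w(t),\rho).$$

In particular, $w$ is self-contracted.

**Theorem 5.3.** *Assume $(T)$ and $(M)$, and let $\xi\in D$ with $|\xi-x^*|<R$. There is a unique sweeping curve $\gamma_\xi$ starting at $\xi$. It does not depend on $R$. Denoting its image by $\Gamma_\xi$, we have:*

(a) *As $\rho\to0$, the closures of frozen trajectories whose initial points tend to $\xi$ converge to $\Gamma_\xi$ in the Hausdorff distance.*

(b) *For every parametrization and every admissible trajectory $u$, there is a nondecreasing function $\theta$ such that*

$$\sup_{t\ge t_0}|u(t)-\gamma_\xi(\theta(t))|^2\le|u(t_0)-\xi|^2+C_R\,V(r(t_0)),$$

*where $C_R$ and $V$ depend only on the scheme and on $R$.*

*Proof.* Take frozen trajectories $w_k$ with parameters $\rho_k\to0$ and initial points tending to $\xi$. Their lengths are bounded by (2). Add their limit points, parametrize them by arc length, and extend them by constants to a common interval. A subsequence converges uniformly to a Lipschitz self-contracted curve $\gamma$ starting at $\xi$.

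To check (S2), let $L\in\mathcal L_0$, $y\in L$ and $\gamma(s)\notin L$. Choose $L_k\in\mathcal L_{\rho_k}$ and $y_k\in L_k$ with $L_k\to L$ and $y_k\to y$. For large $k$ we have $w_k(s)\in B\setminus L_k$, so $f(y_k,\rho_k)<f(w_k(s),\rho_k)$. Then (13) passes to the limit and gives (S2).

Similarly, $w_k$ ends in $M_{\rho_k}$, and its distance to each point of $M_{\rho_k}$ is nonincreasing. Hence $\gamma$ ends in $M_0$ and is constant after first reaching $M_0$. Once reparametrized by arc length, $\gamma$ is a sweeping curve.

Let $v$ be any sweeping curve starting at $\xi$. Applying Proposition 5.2 to the frozen trajectories shows that the image of $\gamma$ is contained in that of $v$. The image of $\gamma$ is connected. It contains $v(0)$ and a point of $M_0$, which by (S3) is the other endpoint of $v$. The two arcs therefore coincide, and so do their arc length parametrizations.

This proves uniqueness. It also shows that the limit does not depend on the subsequence, which gives (a) and the independence of $R$. Assertion (b) follows from Proposition 5.2, Theorem 3.4 and (2), with $C_R=(2C+8\kappa_n)\operatorname{diam}B$. □

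*Remark 5.1.* For a semialgebraic scheme, $V(\rho)=O(\rho^\eta)$ for some $\eta>0$. Indeed, the function $\phi$ in the proof of Lemma 3.3 is then semialgebraic and integrable near $0$.

## 6. THE TRANSITION FROM FAST TO SLOW DECAY

We can now locate the limit on the curve. The endpoint of $\gamma_\xi$ lies in $M_0$, and $M_0\subset\Sigma[r]$ because $M_r\to M_0$. Since $\Sigma[r]$ is closed, $\gamma_\xi$ has a first point in $\Sigma[r]$.

**Theorem 6.1.** *Assume $(T)$ and $(M)$. Fix a parametrization $r(\cdot)$ and $\xi\in D$, and let $p$ be the first point of $\gamma_\xi$ in $\Sigma[r]$. If $u^k$ are trajectories with initial times $t_k\to\infty$ and $u^k(t_k)\to\xi$, then $u^k_\infty\to p$.*

*Proof.* After passing to a subsequence, we may assume that $u^k_\infty\to q$ and that the closures of the trajectories converge to a compact connected set $X$. By Theorem 5.3(b), $X\subset\Gamma_\xi$. Since $X$ contains $\xi$ and $q$, it contains the subarc between them. By Theorem 4.2(a), $q\in\Sigma[r]$, so this subarc contains $p$.

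Given $\epsilon>0$, for large $k$ the trajectory $u^k$ therefore comes within $\epsilon$ of $p$ at some time not earlier than $t_k$. As $p\in\Sigma[r]$ and $t_k\to\infty$, Lemma 4.1 gives $|q-p|\le4\epsilon$. Hence $q=p$. □

The continuity theorem of [11, §6] shows that the limit moves towards $x^*$ as the decay slows down. The next result identifies the path along which it moves, when $r$ is small from the start.

**Theorem 6.2.** *Assume $(T)$, $(M)$ and $(CP)$, and let $\xi\in D$. Consider all points of the form $\lim_k u^k_\infty$, where $u^k:[0,\infty)\to\mathbb R^n$ is a trajectory for some parametrization $r_k(\cdot)$, with $r_k(0)\to0$ and $u^k(0)\to\xi$. These points form exactly the set $\Gamma_\xi\cap S$, which is a terminal subarc of $\Gamma_\xi$, possibly reduced to a point.*

*Proof.* Every such point belongs to $\Gamma_\xi$ by Theorem 5.3(b), and to $S$ by Theorem 4.2(a).

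Conversely, let $p\in\Gamma_\xi\cap S$ and $\epsilon>0$. Take $\rho\le\epsilon$ so small that Lemma 4.1 applies to $(p,\epsilon)$ and that $\delta_\epsilon(p,\cdot)\le1$ on $(0,\rho]$. By Theorem 5.3(a) we may also assume that a frozen trajectory with parameter $\rho$, starting within $\epsilon$ of $\xi$, comes within $\epsilon$ of $p$ at some time $t_1$.

Keep $r=\rho$ until $t_1$. Afterwards let $r$ decrease to $0$ so fast that $\int_{t_1}^\infty\delta_\epsilon(p,r(t))\,dt\le\epsilon^2/4$. This is possible because $\delta_\epsilon(p,r)\to0$. Continue the trajectory using $(CP)$. Lemma 4.1 gives $|u_\infty-p|\le4\epsilon$, and $\epsilon$ is arbitrary.

For the last assertion, given $\eta>0$ let $L^\eta\in\mathcal L_0$ be a cluster point of $B\cap\{f(\cdot,r)\le f_*(r)+\eta\}$ as $r\to0$. Since $\lim_{r\to0}\delta_\epsilon(y,r)$ always exists, an interior point $y$ of $B$ belongs to $S$ if and only if it belongs to every $L^\eta$. The curve $\gamma_\xi$ lies in the interior of $B$ and never leaves any of these sets. □

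## 7. APPLICATION TO THE EXPONENTIAL PENALTY IN (LP)

Let the linear program

$$(LP)\qquad\min\{c^Tx:Ax\le b\}$$

have $m$ constraints and a nonempty bounded optimal set $S(LP)$. With the slacks $s_i(x):=b_i-A_ix$, its exponential penalty is

$$f(x,r)=c^Tx+r\sum_{i=1}^m\exp[-s_i(x)/r].$$

This family is definable in the real exponential field. By [14], it has a unique minimizer $x(r)$, which converges to a point $x^*\in S(LP)$ called the centroid. Condition $(CP)$ holds, because the equation is smooth in $x$ and monotonicity of the gradient gives $\frac d{dt}|u|\le|\nabla f(0,r(t))|$. The family epi-converges to the function $f$ equal to $c^Tx$ on the feasible set and to $+\infty$ outside it. Hence $S=S(LP)$.

Convergence for every parametrization is due in this case to Baillon and Cominetti [4]. We now determine the limit. Put

$$a:=\limsup_{t\to\infty}r(t)\ln t\in[0,\infty].$$

Then

$$(14)\qquad\int^\infty r(t)e^{-\alpha/r(t)}\,dt\ \text{ is finite for }\alpha>a\text{ and infinite for }0\le\alpha<a.$$

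For $\alpha>a$, the integrand is $O(t^{-1-\eta})$ for some $\eta>0$. Conversely, the integrand is nonincreasing, so finiteness of the integral forces $t\,r(t)e^{-\alpha/r(t)}\to0$. Taking logarithms gives $a\le\alpha$.

Thus the fast and slow conditions discussed in [11] for this scheme are the extreme cases $a=0$ and $a=\infty$. For $\alpha\in[0,\infty]$ define the nested polytopes

$$S_\alpha:=\{y\in S(LP):s_i(y)\ge\min\{\alpha,s_i(x^*)\}\text{ for all }i\}.$$

They contain $x^*$, and by Hoffman's error bound they depend on $\alpha$ in a Lipschitz way.

**Proposition 7.1.** *For every parametrization, $\Sigma[r]=S_a$. There is a smallest $\bar\alpha<\infty$ with $S_{\bar\alpha}=\{x^*\}$, and all trajectories converge to the centroid if and only if $a\ge\bar\alpha$.*

*Proof.* Both $\Sigma[r]$ and $S_a$ contain $x^*$ and are contained in $S(LP)$. Let $y\in S(LP)\setminus\{x^*\}$ and $e:=y-x^*$. Then $c^Te=0$, and $J:=\{i:A_ie\ne0\}$ is nonempty because $S(LP)$ is bounded. Along the direction $e$, only the terms of $f(\cdot,r)$ indexed by $J$ vary. Set

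$$\mu(\lambda):=\min_{i\in J}s_i(x^*+\lambda e).$$

The optimality of $x(r)$ gives $\sum_{i\in J}\exp[-s_i(x(r))/r]\le\sum_{i\in J}\exp[-s_i(x(r)+\lambda e)/r]$. Applying $r\ln(\cdot)$ and letting $r\to0$, we get $\mu(0)\ge\mu(\lambda)$. As $\mu$ is a minimum of finitely many nonconstant affine functions, it is strictly decreasing on $[0,\infty)$.

We claim that $y\in S_\alpha$ if and only if $\mu(1)\ge\alpha$. The condition is clearly sufficient. Conversely, an index $i\in J$ attaining $\mu(1)$ satisfies $s_i(y)=\mu(1)<\mu(0)\le s_i(x^*)$, so $y\in S_\alpha$ forces $s_i(y)\ge\alpha$. In particular $S_\alpha=\{x^*\}$ for $\alpha\ge\max_is_i(x^*)$, and $\bar\alpha$ exists by continuity.

Suppose $\mu(1)\ge a$. Given $\epsilon>0$, take $\lambda<1$ close to $1$ and $\alpha\in(a,\mu(\lambda))$. For small $r$, the point $x(r)+\lambda e$ lies in $\bar B(y,\epsilon)$ and shows that $\delta_\epsilon(y,r)\le mr\exp(-\alpha/r)$. By (14), $y\in\Sigma[r]$.

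Suppose $\mu(1)<a$. Choose $\mu(1)<\alpha<\alpha'<\min\{a,\mu(0)\}$. For small $\epsilon$ and all $z\in\bar B(y,\epsilon)$,

$$f(z,r)-f_*(r)\ge f(z,r)-f(z-e,r)\ge r\,[\exp(-\alpha/r)-m\exp(-\alpha'/r)].$$

By (14), $y\notin\Sigma[r]$. Hence $\Sigma[r]=S_a$, and the last assertion follows from Theorem 4.2. □

This logarithmic threshold is a deterministic counterpart of Hajek's criterion for cooling schedules [19].

**Proposition 7.2.** *Let $\xi$ be feasible. Then $\gamma_\xi$ consists of the steepest descent curve of $f$ from $\xi$ to its limit $\xi'\in S(LP)$, followed by the solution of the sweeping process*

$$v'(\alpha)\in-N_{S_\alpha}(v(\alpha)),\qquad v(0)=\xi',\qquad0\le\alpha\le\bar\alpha.$$

*For any fixed parametrization, the limit of the trajectory with $u(t_0)=\xi$ tends to $v(\min\{a,\bar\alpha\})$ as $t_0\to\infty$.*

*Proof.* Since $S_\alpha$ is Lipschitz in $\alpha$, the sweeping process has a unique Lipschitz solution [23]. To a point $p$ of the concatenated curve attach the set $K_p:=\{f\le f(p)\}$ on the first part, and $K_p:=S_\alpha$ when $p=v(\alpha)$. The remainder of the curve lies in $K_p$, and the distance to each point of $K_p$ is nonincreasing up to $p$. Hence the curve is self-contracted, stays in the interior of $B$, and stops on reaching $x^*$. Since $M_0=\{x^*\}$, conditions (S1) and (S3) hold after reparametrization.

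For (S2) it suffices to show that $L\subset K_p$ whenever $L\in\mathcal L_0$ and $p\notin L$. Write $L=\lim_{r\to0}L_r$ with $L_r\in\mathcal L_r$, and let $y\in L$. For every small $\epsilon$ and all sufficiently small $r$, the ball $\bar B(p,\epsilon)$ lies in $B\setminus L_r$, while $\bar B(y,\epsilon)$ meets $L_r$. Therefore

$$\delta_\epsilon(y,r)\le\delta_\epsilon(p,r).$$

On the first part of the curve, this inequality and epi-convergence give $f(y)\le f(p)$. On the second part, choose a parametrization with $\limsup r(t)\ln t=\alpha$. Then $p\in S_\alpha=\Sigma[r]$, and the inequality gives $y\in\Sigma[r]$. In both cases $y\in K_p$.

By the uniqueness in Theorem 5.3, the curve is $\gamma_\xi$. Its distance to each point of $S_a$ is nonincreasing up to $v(\min\{a,\bar\alpha\})$, so this is its first point in $S_a$. Theorem 6.1 completes the proof. □

*Remark 7.1.* A two-stage limit of the same kind, descent to the optimal set followed by a slower motion inside it, was obtained in [7] for a small constant Tikhonov term near a smooth manifold of minimizers. In Proposition 7.2 the second stage runs through a continuum of time scales, and the parametrization decides at which of them the motion ends.
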